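# Parameterized Dynamic Logic — Exact Conditions for Sound and Complete Cyclic Reasoning over Expressive Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's parameterized dynamic logic $DL_p$ reasons about programs through their transitions. Its cyclic proof system certifies progress on diamond formulas by a termination predicate, and its soundness theorem assumes two finiteness properties of programs. We replace these assumptions by exact conditions, for a mildly extended calculus over a first-order base logic. For expressive domains, which include all arithmetical ones, we characterize when the system is sound, and when a sound system is complete relative to the base logic. Branching is unrestricted.

The original assumptions are neither necessary nor sufficient. In particular, a two-state program satisfies both and admits a cyclic proof of a false formula. A stronger reading of the termination predicate, which agrees with the original on deterministic programs, makes the system sound in every domain. It is then also relatively complete in every arithmetical domain that has a countdown and admits variables for programs and configurations.

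**Keywords:** Dynamic Logic · Cyclic Proof · Operational Semantics · Relative Completeness

## 1 Introduction

### 1.1 Background and Motivations

Most dynamic logics need new rules for each programming language. The logic $DL_p$ of Zhang [1] instead takes the transition relation of the language as a parameter. A formula $\sigma:[\alpha]\phi$ is proved by executing program $\alpha$ symbolically from configuration $\sigma$, and loops of the program become cycles of the proof.

The main theorem of [1] (Theorem 2 there) asserts that cyclic proofs are sound under two assumptions:

- *Branching finiteness:* each state has finitely many successors.
- *Termination finiteness:* each state has finitely many terminating paths without repeated states.

As noted in [1], these exclude hybrid programs and some nondeterministic ones. That paper leaves open how to relax them, and under which conditions the system is complete or cut-free. Its 2026 sequel [2] proves soundness under a restriction on how programs terminate, and completeness under a sufficient condition on loop programs. We look for conditions that are both necessary and sufficient.

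### 1.2 Illustration of Main Idea

In [1], a step on a diamond formula counts as progress if the new state satisfies a predicate $\Downarrow$, meaning that *some* execution from it terminates. Consider a program $a$ whose only transitions are
$$(a,\sigma)\longrightarrow(a,\sigma),\qquad (a,\sigma)\longrightarrow(\downarrow,\sigma),$$
where $\downarrow$ is the terminated program. Both finiteness assumptions hold, and $(a,\sigma){\Downarrow}$ is true. The first transition derives the sequent
$$\cdot\Rightarrow\sigma:\langle a\rangle\mathit{false}$$
from itself by a progressive step. This is a cyclic proof, in the sense of [1], of an invalid sequent. So Theorem 2 of [1] fails as stated. Its proof uses that prefixing a state to a repetition-free path gives a repetition-free path, which is false here.

We therefore treat the set $T$ of states satisfying $\Downarrow$ as one more parameter. Soundness and completeness both depend on the paths inside $T$. Roughly, soundness needs them to be *finite*, and completeness needs their lengths to be *unbounded*.

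Long paths in $T$ help even if they belong to a program unrelated to the one being verified. They serve as a clock. The proof executes the two programs in lockstep, and the clock supplies the progress. Thus one countdown loop suffices for a whole language.

### 1.3 Main Contributions

The terms used here are defined in Section 2, and Section 3.2 lists how our calculus differs from that of [1].

- We prove soundness in every domain in which $T$ contains no infinite path. In an expressive domain, the system is sound exactly when $T$ has no covered recurrent subset definable with parameters (Theorem 1).
- In an expressive domain, a sound system is relatively complete exactly when the domain is finitely covered and either is bounded or has a clock (Theorem 2). This covers all sequents, including nested modalities.
- We give a reading of $\Downarrow$ that is sound for all programs (Corollary 1), and determine the scope of the original reading (Corollary 2).

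Sections 2 and 3 present the logic, the calculus and the theorems. Section 4 gives examples. Sections 5 and 6 prove soundness and completeness. Sections 7 and 8 discuss related work and open questions.

## 2 Dynamic Logic $DL_p$

### 2.1 Programs, Configurations and Formulas

**Definition 1 (Domain).** A *domain* consists of the following.

1. A many-sorted first-order structure $M$ with equality, with a sort $P$ of programs and a sort $C$ of configurations. The elements of $P\times C$ are *states*.
2. Three distinguished symbols of $M$: a constant $\downarrow$ of sort $P$, a binary relation $\longrightarrow$ on states, and a predicate $\Downarrow$ on states, whose extension we call $T$.
3. Sets $\mathbf{Prog}$ and $\mathbf{Conf}$ of terms of sorts $P$ and $C$, closed under substitution.

States $(\downarrow,c)$ are *terminal* and have no successors. The set $T$ is required to be *convex*: a $\longrightarrow$-path with both ends in $T$ lies inside $T$.

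*Base formulas* are first-order formulas over $M$. An *evaluation* $\rho$ assigns values to variables. One extra variable $z$ of sort $C$ stands for the current configuration. It does not occur in $\mathbf{Prog}$, $\mathbf{Conf}$, base formulas or substitutions. A *state formula* is a first-order formula $F$ in which $z$ may occur, and $F[\sigma]$ is the result of substituting $\sigma$ for $z$. This plays the role of the configuration interpretation of [1].

A *state term* is a pair $s=(\alpha,\sigma)\in\mathbf{Prog}\times\mathbf{Conf}$. Its *values* are the states $\rho(s)$. A set of states is *covered* if it is contained in the set of values of finitely many state terms. "Definable" means first-order definable in $M$, without parameters unless stated otherwise.

### 2.2 Program Behaviours

Reachability allows paths of length zero. There are two natural choices for $T$:

- $\Omega$, the set of states from which a terminal state is reachable. This is the choice of [1].
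- $\Omega^*$, the set of states of $\Omega$ from which no infinite path runs inside $\Omega$.

Both are convex, because $\Omega$ is closed under predecessors. The set $\Omega^*$ contains no infinite path. It equals $\Omega$ whenever $\Omega$ contains none, in particular for deterministic programs.

**Definition 2 (Recurrent Sets and Clocks).** A *recurrent set* is a nonempty $X\subseteq T$ in which every state has a successor in $X$. A *clock* is a covered subset of $T$ that contains paths of every finite length.

A *countdown* is a covered set of states $\{c_0,c_1,\dots\}$ such that $c_n$ is the only successor of $c_{n+1}$, and $c_0$ has exactly one successor, which is terminal. A countdown is convex, lies in $\Omega^*$, and contains no infinite path. It is a clock whenever it lies in $T$.

### 2.3 Syntax and Semantics of $DL_p$

Following [1], unlabelled formulas $\phi$ and $DL_p$ formulas $\tau$ are given by
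$$\phi::=F\mid\neg\phi\mid\phi\wedge\phi\mid[\alpha]\phi,\qquad \tau::=H\mid\sigma:\phi\mid\neg\tau\mid\tau\wedge\tau,$$
where $F$ is a state formula, $H$ is a base formula, $\alpha\in\mathbf{Prog}$ and $\sigma\in\mathbf{Conf}$. We write $\langle\alpha\rangle\phi$ for $\neg[\alpha]\neg\phi$. For $s=(\alpha,\sigma)$, we write $[s]\phi$ for $\sigma:[\alpha]\phi$.

The connectives are classical. The remaining clauses are:

- $\rho,c\models F$ iff $F$ is true under $\rho$ with $z$ set to $c$.
- $\rho,c\models[\alpha]\phi$ iff $\rho,c'\models\phi$ for every state $(\downarrow,c')$ reachable from $(\rho(\alpha),c)$.
- $\rho\models\sigma:\phi$ iff $\rho,\rho(\sigma)\models\phi$.

A sequent $\Gamma\Rightarrow\Delta$ consists of finite multisets of $DL_p$ formulas. An evaluation *falsifies* it if it makes all of $\Gamma$ true and all of $\Delta$ false. The sequent is *valid* if no evaluation falsifies it.

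### 2.4 Properties of Domains

For a binary relation $R$ on tuples and a set $B$ of tuples, let $d_{R,B}(a)\in\mathbb N\cup\{\infty\}$ be the least length of an $R$-path from $a$ into $B$.

**Definition 3.** A domain is

1. *expressive* if the relation $d_{R,B}(a)<d_{R',B'}(b)$ is definable for all definable $R,B,R',B'$;
2. *finitely covered* if, for each state term $s$, the set $\mathit{Reach}(s)$ of states reachable from values of $s$ is covered;
3. *bounded* if, for each state term $(\alpha,\sigma)$ and state formula $F$, there is an $n$ such that whenever $\rho\models\sigma:\langle\alpha\rangle F$, some path of length at most $n$ witnesses this.

Expressiveness holds uniformly in parameters, since these can be carried as coordinates that $R$ leaves fixed. Taking $B'=\emptyset$ shows that reachability along a definable relation is definable. By induction, every unlabelled $\phi$ is then equivalent to a state formula.

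A domain is *arithmetical* (cf. [13]) if $M$ defines a copy of $(\mathbb N,+,\cdot)$ and a coding of finite sequences of elements of each sort. Such a domain can quantify over paths and their lengths. So it is expressive, whatever $\longrightarrow$ and $T$ are.

If $\mathbf{Prog}$ and $\mathbf{Conf}$ contain variables, one state term covers all states, so the domain is finitely covered.

## 3 A Cyclic Proof System for $DL_p$

### 3.1 Inference Rules

A *side condition* $H$ of a rule with contexts $\Gamma,\Delta$ requires that $\Gamma\Rightarrow H,\Delta$ be valid after its non-base formulas are deleted. The system $\mathsf P$ has the following rules.

**Classical rules.** These are the identity axiom, cut, weakening, contraction, and the left and right rules for $\neg$ and $\wedge$. The usual rule $(\exists L)$ applies to base formulas. Every valid sequent of base formulas is an axiom $(\mathit{Ter})$. Rule $(\mathit{Sub})$ infers $\Gamma\theta\Rightarrow\Delta\theta$ from $\Gamma\Rightarrow\Delta$, for a substitution $\theta$.

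**Label rules.** Read from conclusion to premise, these make one of the following replacements on either side of a sequent.

| Rule | Conclusion | Premise | Side condition |
|---|---|---|---|
| $(\mathit{Int})$ | $\sigma:F$ | $F[\sigma]$ | |
| $(\sigma\neg)$ | $\sigma:\neg\phi$ | $\neg(\sigma:\phi)$ | |
| $(\sigma\wedge)$ | $\sigma:(\phi\wedge\psi)$ | $(\sigma:\phi)\wedge(\sigma:\psi)$ | |
| $([\downarrow])$ | $\sigma:[\alpha]\phi$ | $\sigma:\phi$ | $\alpha={\downarrow}$ |

**Box rule.** Let $s=(\alpha,\sigma)$ and $t_1,\dots,t_n$ be state terms, with $n\ge0$. Let $G_1,\dots,G_n$ be base formulas, and let $\bar y$ be variables not free in the conclusion. The rule is
$$\frac{\{\Gamma,G_i\Rightarrow[t_i]\phi,\Delta\}_{1\le i\le n}}{\Gamma\Rightarrow[s]\phi,\Delta}\;([\alpha])$$
with side condition
$$\alpha\ne{\downarrow}\ \wedge\ \forall u\Big((s\longrightarrow u)\to\bigvee_i\exists\bar y\,(G_i\wedge u=t_i)\Big).$$

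**Diamond rule.** Rule $(\langle\alpha\rangle)$ has two forms, both with side condition $(\alpha,\sigma)\longrightarrow(\alpha',\sigma')$:
$$\frac{\Gamma\Rightarrow\sigma':\neg[\alpha']\phi,\Delta}{\Gamma\Rightarrow\sigma:\neg[\alpha]\phi,\Delta}\qquad\qquad\frac{\Gamma,\sigma':[\alpha']\phi\Rightarrow\Delta}{\Gamma,\sigma:[\alpha]\phi\Rightarrow\Delta}.$$

**A derived rule.** Suppose that the base formula $H\to\bigvee_i\exists\bar y\,H_i$ is valid, with $\bar y$ not free in $\Gamma,H,\Delta$. Then we may use
$$\frac{\{\Gamma,H_i\Rightarrow\Delta\}_i}{\Gamma,H\Rightarrow\Delta}\;(\mathit{Case}).$$
To derive it, cut on the formulas $\exists\bar y\,H_i$ in turn. The branch with all of them on the right closes by weakening and $(\mathit{Ter})$. The others reach the premises by weakening and $(\exists L)$, leaving $\Gamma$ and $\Delta$ untouched.

### 3.2 Cyclic Preproofs

A *preproof* is a finite rooted graph of sequents in which each node is the conclusion of a rule and has an edge to each of its premises. Unfolding each branch until a node repeats gives the presentation by buds and companions used in [1].

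A *box occurrence* is a member $\sigma:[\alpha]\phi$ of the right side of a sequent. A *diamond occurrence* is a member $\sigma:[\alpha]\phi$ of the left side, or a member $\sigma:\neg[\alpha]\phi$ of the right side. In each case its state term is $(\alpha,\sigma)$.

**Definition 4 (Traces and Cyclic Proofs).** The *trace pairs* of an edge link a box or diamond occurrence of the conclusion to an occurrence of the premise, as follows.

1. A context occurrence is linked to its copy, and a contracted occurrence to both copies. In $(\mathit{Sub})$, $\tau\theta$ is linked to $\tau$.
2. The principal occurrence of $([\alpha])$ is linked to $[t_i]\phi$. This pair is *progressive*.
3. The principal occurrence of $(\langle\alpha\rangle)$ is linked to its replacement. This pair is *progressive* if $(\alpha',\sigma'){\Downarrow}$ also holds as a side condition.

A *trace* along a path is a sequence of occurrences linked by trace pairs. A preproof is a *cyclic proof* if every infinite path has a tail carrying a trace with infinitely many progressive pairs.

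**Comparison with [1].** The box rule of [1] has one premise for each derivable transition. Its soundness proof needs these transitions to exhaust the successors, and our side condition states this explicitly. We discharge side conditions by validity, as $(\mathit{Ter})$ does, in place of an auxiliary proof system.

We have added guards and fresh variables to $([\alpha])$, the test $\alpha={\downarrow}$ to $([\downarrow])$, the rule $(\exists L)$, and diamond steps and traces for arbitrary $\phi$ on both sides. These additions only enlarge the set of proofs.

The progress condition is that of [1]. A trace of [1] may also pass through propositional and label rules. It can do so only finitely often, so it has a tail that is a trace in our sense whenever it is progressive.

### 3.3 Soundness and Completeness

We call $\mathsf P$ *sound* if every sequent with a cyclic proof is valid, and *complete* if the converse holds. Because of $(\mathit{Ter})$ and the side conditions, completeness is relative to the first-order theory of $M$.

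**Theorem 1 (Soundness).**

1. In any domain, $\mathsf P$ is sound if no covered subset of $T$ contains an infinite path.
2. In any domain, $\mathsf P$ is unsound if some covered recurrent set is definable with parameters.
3. In an expressive domain, $\mathsf P$ is sound if and only if no covered recurrent set is definable with parameters.
4. In an expressive, finitely branching domain, the condition in (1) is also necessary.

**Theorem 2 (Completeness).** Let the domain be expressive. Then $\mathsf P$ is complete if

- (C1) the domain is finitely covered, and
- (C2) it is bounded or has a clock.

Conversely, if $\mathsf P$ is sound and complete, then (C1) and (C2) hold.

**Corollary 1 (The Stronger Reading).** Let $T=\Omega^*$. Then $\mathsf P$ is sound in every domain. It is complete in every expressive, finitely covered domain that has a countdown. Both statements also hold when $T$ is a single countdown.

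**Corollary 2 (The Original Reading).** Let $T=\Omega$.

1. $\mathsf P$ is sound in all domains with a given transition relation if and only if $\Omega$ contains no infinite path.
2. Suppose that termination finiteness holds and, as in [1], every state is a value of a state term. Then $\mathsf P$ is sound if and only if $\Omega$ contains no cycle.
3. In every expressive, finitely covered domain, each valid sequent has a cyclic proof whose cuts are all on base formulas.

Corollary 1 follows at once from the theorems and Section 2.2. Corollary 2 is proved in Appendix A.

## 4 Case Studies

### 4.1 Programming Languages

Coding programs and stores by integers makes the *While* programs of [1] an arithmetical domain. Each program has finitely many variables and residual programs, so the domain is finitely covered without variables of sort $P$. The loop `while x>0 do x:=x-1 end`, labelled by $\{x\mapsto v\}$, supplies a countdown.

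Take $T$ to be this countdown. By Corollary 1, the system is sound and complete relative to integer arithmetic. The termination predicate is needed for no other loop.

The conclusion survives the addition of nondeterministic choice and random assignment. It also survives recursion and thread creation, once variables of sorts $P$ and $C$ are admitted.

Branching may be uncountable. For hybrid programs, take $(\mathbb R,+,\cdot,\mathbb N)$ expanded by the transition relation and $\Omega^*$, with programs and configurations coded as numbers. This structure is arithmetical. With such variables and a countdown, Corollary 1 applies relative to its theory.

### 4.2 Cyclic Deduction with a Clock

Let $\mathbf{Conf}$ be the integer terms and $\mathbf{Prog}=\{a,\kappa,\downarrow\}$, with transitions
$$(a,n)\longrightarrow(a,n-1),\qquad(a,n)\longrightarrow(\downarrow,n)\qquad(n\in\mathbb Z),$$
$$(\kappa,n)\longrightarrow(\kappa,n-1)\quad(n>0),\qquad(\kappa,n)\longrightarrow(\downarrow,n)\quad(n\le0).$$
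Thus $a$ is $(x:=x-1)^*$. If $T=\Omega$, its states form a recurrent set and $\mathsf P$ is unsound. Let $T=\Omega^*$, which consists of the $\kappa$-states and the terminal states. We prove
$$\nu_0:\qquad v\ge0\Rightarrow v:\langle a\rangle(z=0).$$
Move the modality to the left and cut on $v:[\kappa]\mathit{true}$, which is provable by a cycle of box steps. This leaves
$$v\ge0,\quad v:[a](z\ne0),\quad v:[\kappa]\mathit{true}\ \Rightarrow\ \cdot\qquad(*)$$
If $v=0$, let $a$ exit, which gives a contradiction. If $v>0$, move both programs to $v-1$. The step of $\kappa$ is progressive, and $(\mathit{Case})$ and $(\mathit{Sub})$ return to $(*)$.

The cut on a dynamic formula cannot be avoided (see Appendix A).

**Proposition 1.** In this domain, $\nu_0$ has no cyclic proof whose cuts are all on base formulas.

### 4.3 Soundness despite an Infinite Path

There is a computable subtree of $\mathbb N^{<\omega}$ with an infinite branch but no hyperarithmetical one (Kleene [14]). Over $(\mathbb N,+,\cdot)$, let configurations code nodes, and let $\mathbf{Conf}$ contain all terms. Let the only nonterminal program either exit or move to any child in the tree. Take $T=\Omega$, which is the set of all states.

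Both finiteness assumptions fail, and $T$ contains an infinite path. But a definable recurrent set would yield an arithmetical branch, by always taking the least successor in the set. So $\mathsf P$ is sound and complete here. Definability therefore cannot be dropped from Theorem 1(3).

## 5 Soundness of the Cyclic Proof System

By Section 4.3, it is not enough to extract an infinite descent from an invalid conclusion. We must extract a *definable* recurrent set.

### 5.1 Positions and Their Values

Fix a cyclic proof $\Pi$. Let $U$ be the set of all values of the state terms of its box and diamond occurrences. This set is covered and definable.

For use in Section 6.2, we generalize the semantics. Let $E$ be either $\emptyset$ or the complement of $U$. Define *$E$-truth* as in Section 2.3, except that $[\alpha]\phi$ is $E$-true at $\rho,c$ iff no *bad* state is reachable from $(\rho(\alpha),c)$. A state is bad if it lies in $E$, or is of the form $(\downarrow,c')$ with $\phi$ $E$-false at $\rho,c'$. For $E=\emptyset$ this is ordinary truth.

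A *position* is a pair $y=(\nu,\rho)$, where $\nu$ is a node of $\Pi$ and $\rho$ falsifies $\nu$ in this semantics. We identify evaluations that agree on the finitely many variables of $\Pi$. Each occurrence $\tau$ in $\nu$, with state term $s$, has a value $|\tau|_y$.

- For a box occurrence, $|\tau|_y$ is the distance from $\rho(s)$ to a bad state. It is finite, because $\tau$ is $E$-false. On these values, $\succeq$ and $\succ$ mean $\ge$ and $>$.
- For a diamond occurrence, $|\tau|_y$ is the state $\rho(s)\in U$. Here $u\succeq u'$ means that some path inside $U$ leads from $u$ to $u'$. Further, $u\succ u'$ means that some such path has a step whose target is in $T$.

In both cases $\succeq$ is reflexive and transitive and contains $\succ$. Composing $\succ$ with $\succeq$ on either side stays within $\succ$.

The following two lemmas are proved in Appendix A.

**Lemma 1.** For each position $y=(\nu,\rho)$ there are an edge from $\nu$ to some $\nu'$ and a position $y'=(\nu',\rho')$ such that $|\tau|_y\succeq|\tau'|_{y'}$ for each trace pair $(\tau,\tau')$ of the edge, with $\succ$ for progressive pairs.

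**Lemma 2.** Let ${\rhd}=R_1\cup\dots\cup R_m$ be a transitive relation on a nonempty set $A$, such that every element has a $\rhd$-successor. Then there are an index $i$ and a nonempty $Y\subseteq A$ in which every element has an $R_i$-successor in $Y$. Moreover, $Y$ can be chosen first-order definable with parameters in $(A,R_1,\dots,R_m)$.

**Proposition 2.** If the conclusion of $\Pi$ is not $E$-valid, then $U$ contains a recurrent set. In an expressive domain, this set can be chosen definable with parameters.

*Proof.* The set $A$ of positions is nonempty.

The *summary* $S(\pi)$ of a finite path $\pi$ of $\Pi$, of positive length, consists of its two endpoints and a set of triples. For each trace along $\pi$ from $\tau$ to $\tau'$, this set contains $(\tau,b,\tau')$, where $b=1$ if the trace has a progressive pair and $b=0$ otherwise. There are finitely many summaries.

For a summary $S$, put $y\,R_S\,y'$ if $y$ and $y'$ are positions at its first and last endpoint, and $|\tau|_y\succeq|\tau'|_{y'}$ for each triple $(\tau,b,\tau')$ of $S$, with $\succ$ when $b=1$.

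A trace along a concatenation $\pi\pi'$ splits into traces along $\pi$ and $\pi'$. Hence $y\,R_{S(\pi)}\,y'\,R_{S(\pi')}\,y''$ implies $y\,R_{S(\pi\pi')}\,y''$. So the union of the relations $R_S$ is transitive, and by Lemma 1 every position has a successor in it.

Lemma 2 gives a summary $S=S(\pi)$ and a nonempty set $Y$ in which every position has an $R_S$-successor. Some member of $Y$ is then both a source and a target of $R_S$. So $\pi$ is a cycle at a node $\nu$, and all positions of $Y$ are at $\nu$.

A tail of the path $\pi\pi\pi\cdots$ carries a trace that progresses infinitely often. At the boundaries between copies of $\pi$, this trace visits some occurrence $\tau$ of $\nu$ infinitely often. So, for some $k\ge1$, there is a trace along $\pi^k$ from $\tau$ to $\tau$ with a progressive pair. Taking $k$ steps of $R_S$ inside $Y$, we see that every element of
$$V=\{|\tau|_y: y\in Y\}$$
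has a $\succ$-successor in $V$. This is impossible for natural numbers, so $\tau$ is a diamond occurrence. Put
$$X=\{u\in T\cap U:\ u\succeq v\text{ for some }v\in V\}.$$
A path witnessing $v\succ v'$, with $v,v'\in V$, has a step into a member of $X$. Thus $X\neq\emptyset$.

Now let $u\in X$. Follow a path inside $U$ from $u$ to some $v\in V$, and continue along a path witnessing $v\succ v'$ with $v'\in V$. This reaches $T$ after at least one step. By convexity, the second state of the combined path lies in $T$, and hence in $X$. So $X$ is recurrent.

Finally, let the domain be expressive. Since reachability is definable, so is the $E$-truth of each formula. The set $A$ is thus a finite disjoint union of definable sets, and we read definability on it componentwise. Comparisons of box values are comparisons of distances, and comparisons of diamond values are reachability statements. Hence each $R_S$ is definable. By Lemma 2, $Y$ is definable with parameters, and then so are $V$ and $X$. ∎

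### 5.2 Proof of Theorem 1

A recurrent set contains an infinite path. So Proposition 2, with $E=\emptyset$, gives (1) and the "if" direction of (3). The other direction of (3) is (2).

For (2), let $t_1,\dots,t_m$ cover a recurrent set defined by $\chi(u,\bar p_0)$. Let $X$ be the union, over all $\bar p$, of those sets defined by $\chi(u,\bar p)$ that are recurrent and covered by these terms. Then $X$ is recurrent, covered by the same terms, and definable without parameters.

For $t=(\alpha,\sigma)$, let $N(t)$ be the sequent $X(t)\Rightarrow\sigma:\langle\alpha\rangle\mathit{false}$. Let $t_j'$ be a copy of $t_j$ with fresh variables $\bar y$. The formula
$$X(t_i)\to\bigvee_j\exists\bar y\,\big((t_i\longrightarrow t_j')\wedge X(t_j')\big)$$
is valid. Therefore $(\mathit{Case})$, $(\langle\alpha\rangle)$, $(\mathit{Case})$ and $(\mathit{Sub})$ derive each $N(t_i)$ from the sequents $N(t_j)$. The diamond step is progressive, because $X\subseteq T$. So every $N(t_i)$ has a cyclic proof. As $X\ne\emptyset$, one of them is invalid.

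For (4), suppose that a covered set $K\subseteq T$ contains an infinite path. Enlarge $K$ to the set of all values in $T$ of the covering terms, so that it is definable. The states that start an infinite path inside $K$ form a recurrent set $X$.

By finite branching and König's lemma, $u\in X$ iff, inside $K$, either $u$ reaches a cycle or its distances to reachable states are unbounded. The second alternative says that $u\in K$ and for each reachable state there is a more distant reachable state. Both alternatives are definable by expressiveness, so (2) applies. ∎

*Remark.* For $E=\emptyset$, the proof only needs each side sequent to be valid with its full context. It also allows further validity-preserving rules, such as the lifted rules of [1], provided that no trace passes through them.

## 6 Completeness of the Cyclic Proof System

Throughout this section the domain is expressive.

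### 6.1 Sufficiency

For each unlabelled $\phi$, choose an equivalent state formula $\phi^\circ$ with no new free variables other than $z$.

**Lemma 3.** Assume (C1) and (C2). For all $\phi$ and all $\sigma\in\mathbf{Conf}$, the following sequents have cyclic proofs:
$$\text{(i)}\quad\phi^\circ[\sigma]\Rightarrow\sigma:\phi,\qquad\qquad\text{(ii)}\quad\neg\phi^\circ[\sigma],\ \sigma:\phi\Rightarrow\cdot$$

*Proof.* We use induction on $\phi$, for all $\sigma$ at once. State formulas are handled by $(\mathit{Int})$ and $(\mathit{Ter})$. Negation and conjunction follow from the induction hypothesis by the label rules, the propositional rules and $(\mathit{Case})$.

Let $\phi=[\alpha]\psi$ and $s=(\alpha,\sigma)$. Let $Q(u)$ define $\mathit{Reach}(s)$. Let $t_1,\dots,t_m$ cover this set, with variables disjoint from those of $s$ and $\psi$. Primes denote copies with fresh variables $\bar y$.

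Let $G(u)$ say that $\psi^\circ$ holds at every terminal state reachable from $u$. The free variables of $\psi$ are parameters of $G$. Then $Q(s)$ is valid, and $\phi^\circ[\sigma]$ is equivalent to $G(s)$.

**Proof of (i).** For $t\in\{s,t_1,\dots,t_m\}$, consider
$$A(t):\qquad Q(t)\wedge G(t)\Rightarrow[t]\psi.$$
Write $t=(\beta,\delta)$, and split by $(\mathit{Case})$ on whether $\beta={\downarrow}$.

If $\beta={\downarrow}$, apply $([\downarrow])$. The antecedent implies $\psi^\circ[\delta]$, so the induction hypothesis (i) closes the branch.

Otherwise apply $([\alpha])$ with successors $t_i'$ and guards $Q(t_i')\wedge G(t_i')$. The side condition holds because $Q\wedge G$ is preserved by transitions and the $t_i$ cover $Q$. Weakening and $(\mathit{Sub})$ lead from the $i$th premise to $A(t_i)$.

These derivations form a finite graph. An infinite path either stays eventually in a proof supplied by the induction hypothesis, or visits the nodes $A(t_i)$ infinitely often. In the second case, the displayed box occurrence progresses between consecutive visits. So $A(s)$ has a cyclic proof, and (i) follows.

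**Proof of (ii), given a clock.** Let $k_1,\dots,k_r$ cover the clock, with new variables. Let $K$ be the set of their values that lie in $T$. It is definable and contains paths of every finite length.

Let $J(u,v)$ say that $Q(u)$ holds and that there are two paths *of equal length*:

- one from $u$ to a terminal state at which $\psi^\circ$ fails;
- one that starts at $v$ and runs inside $K$.

This is a reachability statement about pairs of states, so it is definable. For $t\in\{s,t_1,\dots,t_m\}$ and $k\in\{k_1,\dots,k_r\}$, consider
$$B(t,k):\qquad J(t,k),\ [t]\psi,\ [k]\mathit{true}\Rightarrow\cdot$$
Again write $t=(\beta,\delta)$ and split on whether $\beta={\downarrow}$.

If $\beta={\downarrow}$, the first path has length zero, so the base antecedent implies $\neg\psi^\circ[\delta]$. Rule $([\downarrow])$ and the induction hypothesis (ii) close the branch.

Otherwise both paths have positive length. Their second states show that the base antecedent implies
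$$\bigvee_{i,j}\exists\bar y\,\big((t\longrightarrow t_i')\wedge(k\longrightarrow k_j')\wedge J(t_i',k_j')\big).$$
Here we use that $t_i'$ and $k_j'$ have disjoint variables. Apply $(\mathit{Case})$, and then $(\langle\alpha\rangle)$ to both diamond occurrences. The step on $[k]\mathit{true}$ is progressive, since $J(t_i',k_j')$ implies $k_j'{\Downarrow}$. Now $(\mathit{Case})$ and $(\mathit{Sub})$ lead to $B(t_i,k_j)$. As in (i), we obtain cyclic proofs, with the trace now following the clock.

Since $K$ contains paths of every length, the formula $\neg G(s)\to\bigvee_j\exists\bar y\,J(s,k_j')$ is valid. Apply $(\mathit{Case})$ to (ii), and cut on $[k_j']\mathit{true}$ in the $j$th branch. One premise of the cut is a substitution instance of $B(s,k_j)$. The other follows from the construction for (i) with $\psi=\mathit{true}$, which needs only the base case of the induction.

**Proof of (ii), for a bounded domain.** Let $J_n(u)$ say that $Q(u)$ holds and that a terminal state at which $\psi^\circ$ fails is reachable from $u$ in at most $n$ steps. We prove $J_n(t),[t]\psi\Rightarrow\cdot$ for all state terms $t$, by induction on $n$.

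The terminal case is as above. The nonterminal case is contradictory if $n=0$. If $n>0$, it reduces by $(\mathit{Case})$ and $(\langle\alpha\rangle)$ to the sequents $J_{n-1}(t_i'),[t_i']\psi\Rightarrow\cdot$. Boundedness, applied to $s$ and $\neg\psi^\circ$, makes $\neg G(s)\to J_n(s)$ valid for some $n$. This gives (ii). ∎

*Proof of Theorem 2, sufficiency.* Take a valid sequent. The rules for $\neg$ and $\wedge$ preserve validity from conclusion to premises, so we may assume that every non-base formula has the form $\sigma:\phi$.

Cut in $\mathit{true}$, and use $(\mathit{Case})$ to split on the truth values of all the corresponding formulas $\phi^\circ[\sigma]$. If a case makes a labelled formula on the right true, or one on the left false, Lemma 3 closes it. In every other case the base part of the sequent is valid, because an evaluation falsifying it would falsify the whole sequent. Weakening and $(\mathit{Ter})$ close these cases. ∎

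The only non-base cut formulas in these proofs are the clock formulas $[k_j']\mathit{true}$.

### 6.2 Necessity

*Proof of Theorem 2, necessity.* Assume that $\mathsf P$ is sound and complete.

**(C1).** Let $s$ be a state term, and let $\Pi$ be a cyclic proof of the valid sequent $\cdot\Rightarrow[s]\mathit{true}$. Define $U$ as in Section 5.1, and let $E$ be its complement. By Theorem 1(2), $U$ contains no recurrent set definable with parameters. By Proposition 2, the sequent is $E$-valid. This says precisely that $\mathit{Reach}(s)\subseteq U$, so $\mathit{Reach}(s)$ is covered.

**(C2).** Suppose that there is no clock, and that boundedness fails for $(\alpha,\sigma)$ and $F$. Let $H$ be a base formula equivalent to $\sigma:\langle\alpha\rangle F$. Let $\Pi$ be a cyclic proof of $H\Rightarrow\sigma:\langle\alpha\rangle F$, with associated set $U$. As $T\cap U$ is not a clock, it contains no path of length $\ell$, for some $\ell$.

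Let the base formula $H_n$ say that some path of length at most $n$ witnesses $\sigma:\langle\alpha\rangle F$. The set $\{H\}\cup\{\neg H_n:n\in\mathbb N\}$ is finitely satisfiable in $M$. By compactness, some evaluation $\rho$ satisfies it in an elementary extension $M'$.

With the same $\mathbf{Prog}$ and $\mathbf{Conf}$, the structure $M'$ is a domain. Indeed, the condition on terminal states is first-order, and convexity is expressed by one sentence for each path length. Moreover, $\Pi$ is a cyclic proof over $M'$, since its instances of $(\mathit{Ter})$ and its side conditions are first-order statements.

In $M'$, the set $T\cap U$ still contains no path of length $\ell$, so it contains no recurrent set. By Proposition 2 with $E=\emptyset$, the conclusion of $\Pi$ is valid in $M'$. But $\rho$ falsifies it, a contradiction. ∎

## 7 Related Work

The logic, the symbolic-execution rules and the use of $\Downarrow$ for progress are due to Zhang [1]. The sequel [2] rebuilds the theory on Kripke structures and gives sufficient conditions for soundness and for completeness (its Definitions 7.2, 7.13 and 7.14). Our conditions are also necessary in expressive domains, and Corollary 1 gives soundness without restricting programs. The setting of [2] does not fix a first-order base logic, and we do not claim its completeness theorem as a literal instance of ours.

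Cyclic termination proofs appear in [6]. Progress on boxes, justified by shrinking counterexample paths, is used for propositional dynamic logic by Docherty and Rowe [10]. Relatively complete cyclic systems are known for fixed languages, including Hoare logics [7] and first-order process logic over regular programs [3].

All-path reachability logic [18] is language-independent and relatively complete for partial correctness, and our box rule resembles its step rule. Buruiană and Ciobâcă [8] reduce total to partial correctness by transforming the semantics. Our clock serves a related purpose, but is a second formula of the sequent and leaves the semantics unchanged.

Definable preconditions as invariants, and counters for diamonds, go back to Cook [9] and Harel [13]. Compactness is a classical obstacle to first-order termination proofs (see [4]). Recurrent sets come from nontermination analysis [12].

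Our summaries are size-change graphs [15], and Lemma 2 is a definable form of the theorem of Podelski and Rybalchenko [16]. That cyclic reasoning needs only definable induction is known for arithmetic [5, 17], and was shown for abstract cyclic systems by Grotenhuis and Otten [11]. Proposition 2 is a direct argument of this kind, adapted to $DL_p$.

## 8 Some Discussions & Future Work

Over expressive domains, the soundness and completeness of $\mathsf P$ are governed by recurrent sets, clocks, boundedness and finite covers. In an arithmetical, finitely covered domain with a countdown, that countdown provides all the termination facts the calculus needs.

The exact characterizations require expressiveness. In other domains, parts (1) and (2) of Theorem 1 leave a gap, and Theorem 2 does not apply. It would be useful to close this gap for Presburger arithmetic, where side conditions are decidable. Our proofs also give no method for finding simple invariants automatically.

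## References

1. Y. Zhang. Parameterized dynamic logic — towards a cyclic logical framework for general program specification and verification. arXiv:2404.18098.
2. Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307.
3. Y. Zhang. Labelled process logic. arXiv:2606.10961.
4. K. R. Apt. Ten years of Hoare's logic: a survey, part I. ACM TOPLAS 3(4), 1981.
5. S. Berardi, M. Tatsuta. Equivalence of inductive definitions and cyclic proofs under arithmetic. LICS 2017.
6. J. Brotherston, R. Bornat, C. Calcagno. Cyclic proofs of program termination in separation logic. POPL 2008.
7. J. Brotherston, Q. L. Le, G. Desai, Y. Oda. Cyclic proofs in Hoare logic and its reverse. arXiv:2504.14283.
8. A.-S. Buruiană, Ş. Ciobâcă. Reducing total correctness to partial correctness by a transformation of the language semantics. arXiv:1902.08419.
9. S. A. Cook. Soundness and completeness of an axiom system for program verification. SIAM J. Comput. 7(1), 1978.
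10. S. Docherty, R. N. S. Rowe. A non-wellfounded, labelled proof system for propositional dynamic logic. TABLEAUX 2019.
11. L. Grotenhuis, D. Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054.
12. A. Gupta, T. A. Henzinger, R. Majumdar, A. Rybalchenko, R.-G. Xu. Proving non-termination. POPL 2008.
13. D. Harel. First-Order Dynamic Logic. LNCS 68, Springer, 1979.
14. S. C. Kleene. Hierarchies of number-theoretic predicates. Bull. Amer. Math. Soc. 61, 1955.
15. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. POPL 2001.
16. A. Podelski, A. Rybalchenko. Transition invariants. LICS 2004.
17. A. Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. FoSSaCS 2017.
18. A. Ştefănescu, Ş. Ciobâcă, R. Mereuţă, B. Moore, T. F. Şerbănuţă, G. Roşu. All-path reachability logic. arXiv:1810.10826.

## Appendix A. Other Proofs

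*Proof of Lemma 1.* By induction on formulas, $E$-truth depends only on the values of free variables. Likewise, $\tau\theta$ has the same $E$-truth value under $\rho$ as $\tau$ has under $x\mapsto\rho(x\theta)$. Both facts extend to the values of occurrences.

Since $\rho$ falsifies $\nu$, this node is not an axiom, and $\rho$ satisfies the side conditions of its rule. We distinguish the rules.

**Rule $([\alpha])$.** The state $\rho(s)$ is nonterminal and lies in $U$, so it is not bad. Let $u$ be the second state of a shortest path from it to a bad state. The side condition gives an index $i$ and an evaluation $\rho'$, differing from $\rho$ only on $\bar y$, with $\rho'\models G_i$ and $\rho'(t_i)=u$.

The variables $\bar y$ are not free in the conclusion. So the bad states for $\phi$ are unchanged, and so are all truth values and occurrence values in the context. Hence $\rho'$ falsifies the $i$th premise, and the value of the principal occurrence drops by one.

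**Rule $(\langle\alpha\rangle)$.** Keep $\rho$, and put $u=\rho(\alpha,\sigma)$ and $u'=\rho(\alpha',\sigma')$. In both forms of the rule, no bad state is reachable from $u$. Since $u\longrightarrow u'$, none is reachable from $u'$, so the premise is falsified. Both states lie in $U$, so $u\succeq u'$. If the pair is progressive, then $u'\in T$, so $u\succ u'$.

**Rule $([\downarrow])$.** Keep $\rho$. The state is terminal and lies in $U$, hence outside $E$. So $\sigma:[\alpha]\phi$ and $\sigma:\phi$ have the same $E$-truth value.

**Other rules.** For $(\mathit{Sub})$, take $\rho'(x)=\rho(x\theta)$. For $(\exists L)$, assign a witness to the fresh variable. In the remaining cases, $\rho$ itself falsifies a premise. Values are unchanged along all trace pairs of these rules. ∎

*Proof of Lemma 2.* Write $R(x)$ for the set of $R$-successors of $x$. Call $Z\subseteq A$ *large*, with *witness* $p\in A$, if every $q$ with $p\rhd q$ has a $\rhd$-successor in $Z$. The set $A$ is large, and supersets of large sets are large. We need two more facts.

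(a) *If $Z\cup Z'$ is large, then $Z$ or $Z'$ is large.* Let $p$ be a witness for the union. If it is not a witness for $Z$, some $q$ with $p\rhd q$ has no successor in $Z$. Let $q\rhd q'$. By transitivity, $q'$ has a successor in $Z\cup Z'$ and none in $Z$. So $q$ is a witness for $Z'$.

(b) *If $Z$ is large, then ${\rhd}(x)\cap Z$ is large for some $x\in Z$.* Let $p$ be a witness, and choose $q$ and $x\in Z$ with $p\rhd q\rhd x$. If $x\rhd q'$, then $p\rhd q'$, so $q'\rhd r$ for some $r\in Z$. Also $x\rhd r$. Thus $x$ is a witness for ${\rhd}(x)\cap Z$.

Suppose that the lemma fails. We construct large sets $A=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m$, definable with parameters, such that $R_i(x)\cap Z_i$ is not large for any $x\in Z_i$. Given $Z_{i-1}$, the set
$$Y=\{x\in Z_{i-1}:R_i(x)\cap Z_{i-1}\text{ is large}\}$$
is definable with parameters. If it is empty, put $Z_i=Z_{i-1}$. Otherwise, by our supposition, some $x\in Y$ has no $R_i$-successor in $Y$. Put $Z_i=R_i(x)\cap Z_{i-1}$. This set is large and disjoint from $Y$, so it has the required property.

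By (b), ${\rhd}(x)\cap Z_m$ is large for some $x\in Z_m$. By (a), so is $R_i(x)\cap Z_m$ for some $i$. This contradicts the choice of $Z_i$. ∎

*Proof of Corollary 2.*

(1) Sufficiency is Theorem 1(1). Conversely, given an infinite path inside $\Omega$, add a predicate for its set of states, and admit all terms of sorts $P$ and $C$ into $\mathbf{Prog}$ and $\mathbf{Conf}$. Then Theorem 1(2) applies.

(2) A cycle in $\Omega$ is a finite recurrent set. It is covered and definable with parameters, so Theorem 1(2) applies.

If there is no such cycle, every terminating path is free of repetitions. An infinite path inside $\Omega$ would then give arbitrarily long such paths from its first state, contrary to termination finiteness. So Theorem 1(1) applies.

(3) In the proof of Lemma 3(ii), omit the clock and use the sequents
$$Q(t)\wedge\neg G(t),\ [t]\psi\Rightarrow\cdot$$
A nonterminal state satisfying $Q\wedge\neg G$ has a successor satisfying it. That successor lies in $\Omega=T$, so the step on $[t]\psi$ is itself progressive. The rest of Section 6.1 is unchanged and cuts only on base formulas. ∎

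*Proof of Proposition 1.* Such a proof would remain a cyclic proof over an elementary extension containing a positive nonstandard integer. Assigning this integer to $v$ falsifies $\nu_0$. Starting from this position, the construction in the proof of Lemma 1, with $E=\emptyset$, yields an infinite path of positions.

Since all cuts are on base formulas, every modality on this path originates from the one in $\nu_0$ and has the same polarity. Hence there are no box occurrences. By induction along the path, the program of every diamond occurrence has value $a$ or $\downarrow$.

No $a$-state lies in $T$. So a progressive step leads to a terminal state, after which its trace can take no further diamond step. No trace along the path progresses infinitely often, a contradiction. ∎
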